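\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bZ}{{\boldsymbol Z}}
\newcommand{\bzero}{{\boldsymbol 0}}
\newcommand{\bone}{{\boldsymbol 1}}
\newcommand{\bdelta}{{\boldsymbol \delta}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Limit laws in almost every direction for multivariate threshold exceedances on a light-tailed scale}
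\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Multivariate tails are often estimated non-parametrically, because the limit laws of threshold exceedances form infinite dimensional families. We show that, under conditions on the orders of the normalising scales, this freedom is confined to a null set of threshold directions. No smoothness, dependence model or uniformity across directions is assumed.
First, a vector with continuous margins and a positive survival function is conditioned to exceed, in every component, a threshold moving along a ray. For almost every ray, if the marginal excesses have non-degenerate limits and the ratios of their scales to the threshold decrease to zero, then the excesses converge jointly to independent exponential variables. For unscaled excesses we give the sharp dimension bound for the exceptional directions, which are at most countable in the bivariate case.
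Second, a vector which charges no hyperplane is conditioned on a large weighted sum, whose excess is small relative to the threshold. For almost every choice of weights, components which fluctuate on a larger scale than the excess can have only one kind of non-degenerate limit jointly with it: a Gaussian vector independent of the excess.
\end{abstract}

\section{Introduction}

Many damaging events occur when several quantities are large at once, or when their combined load is large. A heat wave involves both hot days and warm nights, and a coastal flood is driven by the sum of tide, surge and waves. Few such events appear in any record, so their analysis relies on limit theorems which restrict the shape of a distributional tail \citep[e.g.][]{coles2001}.

Let $\bX=(X_1,\dots,X_d)^\top$ be a random vector, and write $\bX^{[\bu]}$ for $\bX$ conditioned on the componentwise inequality $\bX>\bu$. For a continuous distribution with $d=1$, the only non-degenerate limits of the rescaled excess are the generalised Pareto distributions (GPD) \citep{balkema1974,pickands1975}. This reduces tail estimation to the estimation of two parameters.

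For $d>1$, each of the standard limit theories contains an unspecified measure. This is so when at least one component is large \citep{rootzen2006}, and when all components are large \citep{ledford1997,ramos2009}. It is also so when a designated variable is large \citep{heffernan2004,heffernan2007}, where a Gaussian law for the remaining variables is used only as a working assumption. The lack of a parametric form led \citet{beranger2016} to estimate the density of $\bX^{[\bu]}$ by kernel smoothing after a logarithmic transformation. They compared this estimator with a GPD fit for $d=1$. They had no such benchmark for $d=2$, since the multivariate GPD concerns a different conditioning event.

Parametric limits are known under extra assumptions of two kinds. The first is regularity across directions. \citet{wadsworth2013} let the threshold move along a ray on the exponential scale. They obtained independent exponential limits when the decay rate of the survival function is differentiable, and its slowly varying factor is insensitive to small changes of direction. For exceedances of a linear threshold, Gaussian limits have been derived for densities with suitably smooth and curved level sets \citep{balkema2007,fougeres2010}. The second kind of assumption is stability, where the tail is required to keep its form when the threshold is moved \citep{balkema1998,oakes2005,charpentier2006}. In both cases, the behaviour at neighbouring thresholds is tied together by hypothesis.

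In this article we show that no hypothesis of this type is needed outside a null set of directions. Convergence is assumed only in the direction under study, and the limit and the normalisation may depend on the direction in any way. We work with a marginally transformed vector $\bY$, such as $\log\bX$, whose excesses are small relative to the threshold. There are three results.

Theorem~\ref{thm:joint} is a Pickands--Balkema--de Haan theorem for the event $\bY>t\bw$, for any $\bY$ with continuous margins and a positive survival function. For almost every $\bw$, non-degenerate convergence of the univariate margins, with scales whose ratios to $t$ decrease to zero, already forces joint convergence to independent exponentials. Theorem~\ref{thm:strata} treats unscaled excesses for the same vectors. It shows that limits which need a non-parametric function of $r$ variables occur only on a set of codimension $r$. Theorem~\ref{thm:sum} concerns the event $\bw^\top\bY>t$, for any $\bY$ which charges no hyperplane. For almost every $\bw$, if components with a larger scale than the excess converge jointly with it to a non-degenerate limit, then the Gaussian working assumption is exact in that limit.

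The starting point is a principle from geometric measure theory: a local limit, where it is unique, is almost everywhere homogeneous \citep{preiss1987,falconer2002,mattila2005}. Two obstacles prevent its direct use. No fixed measure is being magnified here, and a neighbouring threshold region may draw its probability from a quite different part of the sample space. Also, homogeneity alone leaves room for Pareto and gamma limits, much as for exponential families \citep{balkema1999}. We overcome the first obstacle by following two directions continuously until their tails begin to separate. We overcome the second by showing that the normalising scale cannot have a non-zero slope across directions.

Section~\ref{sec:results} states the results. Section~\ref{sec:examples} examines their sharpness through examples, and Section~\ref{sec:discussion} discusses their consequences and limitations. The proofs are collected in the Appendix.

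\section{Tail distributions in almost every direction}
\label{sec:results}

\subsection{Transformations and thresholds}

Let $d\ge2$ and $Y_j=\psi_j(X_j)$, where the $\psi_j$ are fixed increasing transformations. The usual choices are the logarithm for heavy tailed data, the transformation to standard exponential margins, and the identity for light tailed data. Write
$$
\bar F(\by)=\Pp(\bY>\by),\qquad \Lambda(\by)=-\log\bar F(\by),
$$
let $\be_j$ be the $j$-th coordinate vector, and let $\Rightarrow$ denote weak convergence. Null sets refer to Lebesgue measure. Each result uses one of the following conditions.
\begin{enumerate}
\item[(A1)] The margins of $\bY$ are continuous, and $\bar F(\by)>0$ for all $\by\in\R^d$.
\item[(A2)] Every affine hyperplane has probability zero under the law of $\bY$.
\end{enumerate}
Both hold if $\bY$ has a density which is positive on $(0,\infty)^d$. The statements below are unchanged when $\bw$ is multiplied by a positive constant, so ``almost every $\bw$'' means almost every direction.

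\subsection{Joint exceedances}

\begin{theorem}
\label{thm:joint}
Under (A1) there is a null set $N$, depending only on the law of $\bY$, with the following property. Let $\bw\in(0,\infty)^d\setminus N$, and let $A\subset\{1,\dots,d\}$ be non-empty. Suppose that for each $j\in A$ there is a positive function $a_j$, with $a_j(t)/t\to0$, such that
\begin{equation}
\label{eq:margin}
\frac{Y_j-tw_j}{a_j(t)}\ \Big|\ \bY>t\bw
\end{equation}
has a non-degenerate weak limit as $t\to\infty$. Then:
\begin{enumerate}
\item[(i)] each of these limits is an exponential distribution;
\item[(ii)] if the ratios $a_j(t)/t$ are eventually non-increasing, then the variables \eqref{eq:margin}, $j\in A$, converge jointly and their limits are independent.
\end{enumerate}
The monotonicity in (ii) may be dropped if joint convergence is assumed.
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

The hypotheses of (ii) concern only univariate distributions, while the conclusion determines the dependence. They allow constant scales and all powers $t^\beta$ with $\beta<1$. Nothing is assumed about components outside $A$, which may lie far above their thresholds.

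For $\bY=\log\bX$ and $A=\{1,\dots,d\}$, rescale the $a_j$ so that the limits have unit mean. With $u_j=e^{tw_j}$, the conclusion of (ii) becomes
\begin{equation}
\label{eq:pareto}
\sup_{\bx\ge\bu}\Big|\Pp\big(\bX^{[\bu]}>\bx\big)-\prod_{j=1}^d (x_j/u_j)^{-1/a_j(t)}\Big|\longrightarrow0 .
\end{equation}
So the counterpart of the GPD fit is a product of Pareto laws. Their indices depend on the direction, and need not equal the marginal tail indices of $\bX$.

\subsection{The exceptional directions}

More can be said when no rescaling is needed, which is the setting of \citet{ledford1997} and \citet{wadsworth2013}. Let $\mathcal E$ be the set of $\bw\in(0,\infty)^d$ for which
$$
e^{-\Phi_\bw(\bx)}=\lim_{t\to\infty}\frac{\bar F(t\bw+\bx)}{\bar F(t\bw)}
$$
exists in $(0,\infty)$ for every $\bx\in\R^d$. Define the \emph{rank} $r(\bw)$ as the least $r$ such that $\Phi_\bw$ is the sum of a linear function and a function of $r$ linear combinations of $x_1,\dots,x_d$. This is the number of variables in the non-parametric part of the limit, and it is at most $d-1$. Let
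$$
\kappa(\bw)=\limsup_{t\to\infty}\Lambda(t\bw)/t .
$$

\begin{theorem}
\label{thm:strata}
Assume (A1).
\begin{enumerate}
\item[(i)] For $1\le r\le d-1$, the set $\{\bw\in\mathcal E:r(\bw)\ge r\}$ is covered by countably many Lipschitz graphs of dimension $d-r$. For $r=d-1$ it consists of at most countably many rays.
\item[(ii)] For almost every $\bw\in\mathcal E$, the function $\kappa$ is differentiable at $\bw$ and $\Phi_\bw(\bx)=\nabla\kappa(\bw)^\top\bx$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

For $d=2$, part (i) says that a dependent limit can occur on only countably many rays. Part (ii) gives the formula of \citet{wadsworth2013} at almost every point of $\mathcal E$, without their regularity condition. The bound in (i) has the same form as the bound on the singular sets of a convex function \citep{alberti1994}, although no convexity is assumed here.

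\subsection{Exceedances of a weighted sum}

We now condition on a combined load $\bw^\top\bY$. The components are centred and scaled separately, as in the conditional extreme value model of \citet{heffernan2007}.

\begin{theorem}
\label{thm:sum}
Under (A2) there is a null set $N$, depending only on the law of $\bY$, with the following property. Let $\bw\in\R^d\setminus N$ be such that $\bw^\top\bY$ is unbounded above, and let $A\subset\{1,\dots,d\}$ be non-empty. Suppose that there are real functions $m_j$ and positive functions $a,b_j$, with
\begin{equation}
\label{eq:scales}
a(t)/t\to0,\qquad a(t)/b_j(t)\to0\quad(j\in A),
\end{equation}
such that, as $t\to\infty$,
\begin{equation}
\label{eq:cev}
\bigg(\Big(\frac{Y_j-m_j(t)}{b_j(t)}\Big)_{j\in A},\ \frac{\bw^\top\bY-t}{a(t)}\bigg)\ \bigg|\ \bw^\top\bY>t\quad\Rightarrow\quad(\bZ,V),
\end{equation}
where no pair $(Z_j,V)$ is concentrated on a line. Then $V$ is exponential, $\bZ$ is a (possibly singular) Gaussian vector, and $\bZ$ and $V$ are independent.
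\end{theorem}

\begin{proof}
Given in the Appendix.
\end{proof}

When $\bw^\top\bY$ has an exponential-type tail, $a$ is constant and \eqref{eq:scales} says only that $b_j(t)\to\infty$. This covers the scale functions $t^{\beta}$ of \citet{heffernan2004} with $\beta>0$. The theorem involves no sum of many variables and no expansion of a density. The Gaussian law is forced by the compatibility of the limits in nearby directions.

\section{Analytical examples}
\label{sec:examples}

\subsection{Joint exceedances}

\emph{A regular case.} Let $\bY\sim N(\bzero,\Sigma)$ and $\Sigma^{-1}\bw>\bzero$. Expanding the density at $t\bw$ shows that the hypotheses of Theorem~\ref{thm:joint} hold with $a_j(t)=1/t$, and that the limiting rates are $(\Sigma^{-1}\bw)_j$.

\emph{Max-stable laws.} Let $\bX$ be bivariate max-stable with dependent unit Fr\'echet margins, and let $\bY=\log\bX$. For $\bw=(1,1)^\top$ we have $e^{-\Phi_\bw(\bx)}=R(e^{-x_1},e^{-x_2})/R(1,1)$, where the tail copula $R$ is homogeneous of order one and $R(s_1,s_2)\le\min(s_1,s_2)$. No positive multiple of a product of powers has these properties, so $r(\bw)=1$. The bivariate simulations of \citet{beranger2016} use max-stable laws and equal marginal quantile levels. After standardisation of the margins, their thresholds therefore lie on an exceptional ray.

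\emph{Any countable set of rays can be exceptional.} Given $\bw_1,\bw_2,\ldots\in(0,\infty)^2$, choose $c_i>0$ with $\sum_i c_i/\min(w_{i1},w_{i2})<\infty$. With independent standard exponential variables $E_i,E_j'$, put $Y_j=\min\{E_j',\inf_i E_iw_{ij}/c_i\}$. Then
$$
\Lambda(\by)=y_1+y_2+\sum_i c_i\max(y_1/w_{i1},\,y_2/w_{i2}),\qquad\by\ge\bzero .
$$
Here $\Phi_\bw$ exists for every $\bw$ and is the directional derivative of $\Lambda$ at $\bw$. It is non-linear exactly on the rays through the $\bw_i$.

\emph{The dimension $d-r$ is attained.} For $\by\ge\bzero$, take
$$
\Lambda(\by)=\log\Big(\sum_{j\le r+1}e^{y_j}-r\Big)+\sum_{j>r+1}y_j .
$$
On the set $w_1=\dots=w_{r+1}$, the non-linear part of $\Phi_\bw$ is $\log\sum_{j\le r+1}e^{x_j}$. Its Hessian has rank $r$, so $r(\bw)=r$.

\emph{The scales must be $o(t)$.} If $\bar F(\by)=(1+y_1+y_2)^{-1}$ for $\by\ge\bzero$, and $a_j(t)=t$, then the limiting survival function is $\{1+(x_1+x_2)/(w_1+w_2)\}^{-1}$. It is dependent in every direction.

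\subsection{Weighted sums}

For a non-singular Gaussian vector, \eqref{eq:cev} holds with $a(t)=1/t$ and $b_j(t)=1$. For the remaining examples, let $Z$ be any bounded variable with a density, independent of a standard exponential variable $E$, and take $A=\{1\}$.

If $\bY=(E^{1/2}Z,E)^\top$ and $\bw=(0,1)^\top$, then \eqref{eq:scales} and \eqref{eq:cev} hold with $a=1$ and $b_1(t)=t^{1/2}$. The first component of the limit is $Z$. So the null set in Theorem~\ref{thm:sum} cannot be removed.

If $\bY=(Z,E)^\top$ and $\bw=(z,1)^\top$, then \eqref{eq:cev} holds with $a=b_1=1$ for every $z$. The first component of the limit has the law of $Z$ tilted by $e^{zZ}$, which is never Gaussian. So the condition $a/b_j\to0$ cannot be removed either.

\section{Discussion}
\label{sec:discussion}

Under the scale conditions of Theorems~\ref{thm:joint} and~\ref{thm:sum}, a non-parametric limit is a feature of special threshold directions. Elsewhere only exponential and Gaussian laws can arise, and \eqref{eq:pareto} provides a parametric benchmark for a kernel estimate of the joint tail. The special directions remain important, because the diagonal and the coordinate axes are the usual choices in practice and can be among them. For unscaled joint exceedances, Theorem~\ref{thm:strata} relates the size of a set of such directions to the number of variables which need non-parametric treatment.

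The results have limitations. They do not assert that the marginal limits in \eqref{eq:margin}, or the limit in \eqref{eq:cev}, exist. They concern weak convergence, and give neither convergence of densities nor rates. At a finite level $t$, a direction very close to an exceptional one behaves like it.

Two questions are left open. We do not know whether the monotonicity in Theorem~\ref{thm:joint}(ii) is needed in order to deduce joint convergence. Nor do we know whether Theorem~\ref{thm:sum} extends from componentwise scales to arbitrary matrix normalisations.

\section*{Appendix -- Proofs}

We begin with two conventions.

\emph{Canonical normalisations.} Let $U$ be a real random variable, $U'$ an independent copy, and $\Pp(U=U')<\theta<1$. Define $\sigma_\theta(U)>0$ and $m_\theta(U)$ by
$$
\E\exp(-|U-U'|/\sigma_\theta)=\theta,\qquad \E\arctan\{(U-m_\theta)/\sigma_\theta\}=0 .
$$
Both equations are strictly monotone in their unknowns. The solutions are therefore unique, equivariant under increasing affine maps, and continuous under weak convergence. If $(U_t-m_t)/b_t$ has a non-degenerate limit and $\theta$ is close to one, then $\sigma_\theta(U_t)/b_t$ has a finite positive limit and $\{m_\theta(U_t)-m_t\}/b_t$ converges.

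In Theorems~\ref{thm:joint}(i) and~\ref{thm:sum} we may thus fix $A$ and a rational $\theta$, and use these functionals of the conditional laws as the normalising functions. Excesses remain centred at the threshold. The scales and the normalised laws are then jointly continuous in $(\bw,t)$. Hence the set of $\bw$ satisfying the hypotheses is Borel, and the limit law is a Borel function of $\bw$. By Fubini's theorem, a Borel property of the limit holds for almost every such $\bw$ if it holds almost everywhere on almost every line parallel to a given axis.

\emph{Pieces.} Suppose that, for each $z$ in a set $E$, points $\nu_{z,t}$ of a separable metric space converge to $\nu_z$ as $t\to\infty$. A \emph{piece} is a set $\{z\in E:\nu_{z,t}\in B\text{ for all }t\ge T\}$, where $B$ belongs to a fixed countable base and $T$ is a positive integer. There are countably many pieces. For each $z_0\in E$ there are pieces $E_k\ni z_0$ and times $T_k\ge k$ with
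\begin{equation}
\label{eq:pieces}
\sup\{\operatorname{dist}(\nu_{z,t},\nu_{z_0}):z\in E_k,\ t\ge T_k\}\to0\qquad(k\to\infty).
\end{equation}

The first lemma is common to Theorems~\ref{thm:joint} and~\ref{thm:sum}. In the setting just described, let $E\subset\R$ and $t\ge1$. Let $\delta_t(z)>0$ be continuous in $t$ and tend to zero for each $z\in E$. Let $\omega_t(z,z')\ge0$ be continuous in $(t,z,z')$ and vanish for $z=z'$. To a triple $(z,z',t)$ attach
$$
s=\frac{z'-z}{\delta_t(z)},\qquad\rho=\frac{\delta_t(z')}{\delta_t(z)},\qquad\omega=\omega_t(z,z').
$$
Given $z_0\in E$ and $\omega_*>0$, call a sequence $(z_n,z_n',t_n)$ \emph{linked} if $t_n\to\infty$, $\omega_n\le\omega_*$, and both $\nu_{z_n,t_n}$ and $\nu_{z_n',t_n}$ converge to $\nu_{z_0}$.

\begin{lemma}
\label{lem:sweep}
For all $z_0\in E$ outside a null set, the following statements hold for every $\omega_*>0$ such that $s_n$ and $\log\rho_n$ are bounded along each linked sequence.
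\begin{enumerate}
\item[(a)] For each $\omega\in(0,\omega_*]$ there is a linked sequence with $\omega_n=\omega$.
\item[(b)] Suppose that, on the set of limit points $(s,\rho,\omega)$ of linked sequences, $\omega=o(1)$ and $\rho=1+\gamma s+o(s)$ as $s\to0$, with $(\rho,\omega)=(1,0)$ when $s=0$. Then $\gamma=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
After discarding a null set, $z_0$ is a Lebesgue density point of the closure of every piece containing it. Take $E_k,T_k$ as in \eqref{eq:pieces}. Intersect $E_k$ with a small interval around $z_0$, so that $\omega_{T_k}(z,z')<1/k$ for all $z,z'\in E_k$.

(a) Choose $z_k'\in E_k\setminus\{z_0\}$. As $\delta_t(z_0)\to0$, there is $t\ge T_k$ at which the triple $(z_0,z_k',t)$ has $|s|\ge k$. By the boundedness assumption, $\omega_t(z_0,z_k')>\omega_*$ at this time, for all large $k$. The intermediate value theorem gives $t_k\ge T_k$ with $\omega_{t_k}(z_0,z_k')=\omega$.

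(b) Suppose that $\gamma\ne0$. After a reflection we may take $\gamma>0$. Choose $0<\eta\le1/\gamma$ so small that, with $\epsilon=\eta\gamma/8$, all limit points with $|s|\le\eta$ have $\omega\le\omega_*/2$ and $|\rho-1-\gamma s|\le\epsilon/2$. For all large $k$, the implication
\begin{equation}
\label{eq:boot}
|s|\le\eta\ \text{ and }\ \omega\le\omega_*\quad\Longrightarrow\quad\omega<\omega_*\ \text{ and }\ |\rho-1-\gamma s|\le\epsilon
\end{equation}
holds for all $z,z'\in E_k$ and $t\ge T_k$. Indeed, a sequence of counterexamples would be linked and would have a forbidden limit point. Fix such a $k>1/\omega_*$.

Put $\Delta_t(z)=\min\{\delta_u(z):T_k\le u\le t\}$. For given $t$, call $z'\in E_k$ a \emph{successor} of $z\in E_k$ if
$$
\eta\Delta_t(z)/2\le z'-z\le\eta\Delta_t(z).
$$
In that case $|s|\le\eta$ at every time $u\in[T_k,t]$. The continuous function $\omega_u(z,z')$ starts below $\omega_*$, and by \eqref{eq:boot} it cannot reach $\omega_*$. Therefore
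$$
|\delta_u(z')-\delta_u(z)-\gamma(z'-z)|\le\epsilon\,\delta_u(z),\qquad T_k\le u\le t .
$$
Taking minima over $u$ gives
\begin{equation}
\label{eq:growth}
\Delta_t(z)+\tfrac38\gamma(z'-z)\le(1+3\epsilon)\Delta_t(z)\le\Delta_t(z')\le3\Delta_t(z).
\end{equation}
Along a chain of successors starting from $z_0$ we thus have $z-z_0\le3\Delta_t(z)/\gamma$. The interval in which the next successor is sought lies in $[z_0,z_0+C\Delta_t(z)]$, where $C=3/\gamma+\eta$.

By density, there is $h_0>0$ such that, for all $h\le h_0$, the set $E_k$ meets every interval of length $\eta h/12$ in $[z_0,z_0+Ch]$. So the chain can be continued while $\Delta_t(z)\le h_0$. There is also a finite set $S\subset E_k$ which meets every closed interval of length $\eta h_0/6$ in $[z_0,z_0+Ch_0]$.

Neither $h_0$ nor $S$ depends on $t$. Choose $t$ so large that $\Delta_t<h_0/3$ on $S\cup\{z_0\}$. By \eqref{eq:growth}, the chain reaches a point $z$ with $h_0/3\le\Delta_t(z)\le h_0$. This point has a successor $z'\in S$, and $\Delta_t(z')>h_0/3$. This is a contradiction.
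\end{proof}

The next lemma is the classical argument of \citet{balkema1974} and \citet{pickands1975}, arranged for a sequence of distributions. Fix a non-degenerate variable $U\ge0$. Call $(x_n,\rho_n,\omega_n)$, with $x_n\ge0$ and $\rho_n>0$, a \emph{truncation sequence} if there are positive variables $U_n\Rightarrow U$ with continuous laws such that
$$
\Pp(U_n>x_n)=e^{-\omega_n},\qquad (U_n-x_n)/\rho_n\mid U_n>x_n\ \Rightarrow\ U .
$$

\begin{lemma}
\label{lem:gpd}
There is $\omega_*>0$ such that $x_n$ and $\log\rho_n$ are bounded along every truncation sequence with $\omega_n\le\omega_*$. Suppose that each $\omega\in(0,\omega_*]$ is the limit of $\omega_n$ along such a sequence. Then $U$ has a GPD with some shape $\xi$ and scale $\sigma$, and all limit points of such sequences satisfy
$$
x=\sigma\int_0^\omega e^{\xi u}\,\mathrm du,\qquad\rho=1+\xi x/\sigma .
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gpd}]
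Let $q(u)$ be the quantile of $U$ at level $1-e^{-u}$. Choose $\omega_*$ so that $q$ is not constant on $(\omega_*,\infty)$. Along a subsequence with $\omega_n\to\omega$, the law of $U_n$ given $U_n>x_n$ converges to the non-degenerate law with quantiles $q(\omega+\cdot)$. By the convergence of types theorem, $x_n\to x\in\R$, $\rho_n\to\rho\in(0,\infty)$, and
\begin{equation}
\label{eq:quantile}
q(\omega+u)=x+\rho\,q(u)\quad\text{for almost all }u>0 .
\end{equation}
This proves boundedness.

If every $\omega$ occurs, then $\int\varphi(u-\omega)\,\mathrm dq(u)=\rho(\omega)\int\varphi\,\mathrm dq$ for all $\varphi\in C_c^\infty(0,\infty)$. So $\rho(\omega)$ is smooth. Differentiation at $\omega=0$ gives $-\int\varphi'\,\mathrm dq=\xi\int\varphi\,\mathrm dq$, where $\xi=\rho'(0)$. Hence $\mathrm dq=\sigma e^{\xi u}\mathrm du$ with $\sigma>0$, and $\rho=e^{\xi\omega}$. As $q$ is continuous and strictly increasing, $x=q(\omega)$ for $\omega>0$. Letting $u\downarrow0$ in \eqref{eq:quantile} gives $q(0+)=0$, and the assertions follow.
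\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}(i)]
Fix $j$ and all coordinates of $\bw$ except $w_j=z$, and write $\bw=\bw(z)$. Let $E$ be the set of $z$ for which the hypothesis on \eqref{eq:margin} holds with the canonical scale. Let $\nu_{z,t}$ be the law of \eqref{eq:margin}, and put
$$
\delta_t(z)=a_j(t)/t,\qquad\omega_t(z,z')=|\Lambda(t\bw(z'))-\Lambda(t\bw(z))| .
$$
Take $z_0$ outside the null set of Lemma~\ref{lem:sweep}, and take $\omega_*$ from Lemma~\ref{lem:gpd} for $U\sim\nu_{z_0}$.

Passing from $z$ to $z'\ge z$ adds only the condition $Y_j>tz'$. A linked sequence with $z_n'\ge z_n$ therefore gives the truncation sequence $(s_n,\rho_n,\omega_n)$. One with $z_n'<z_n$ gives the truncation sequence $(-s_n/\rho_n,1/\rho_n,\omega_n)$. So $s_n$ and $\log\rho_n$ are bounded along linked sequences.

By Lemmas~\ref{lem:sweep}(a) and~\ref{lem:gpd}, $\nu_{z_0}$ is a GPD. For either sign of $s$, the limit points satisfy $\rho=1+\xi s/\sigma$, and $\omega\to0$ as $s\to0$. Lemma~\ref{lem:sweep}(b) gives $\xi=0$, and Fubini's theorem completes the proof.
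\end{proof}

For part (ii), fix $A$. For positive integers $k$ and $T$, let $F_{k,T}$ be the set of $\bw\in(0,\infty)^d$ such that
$$
\inf_{\lambda>0}\,\sup_{y\ge0}\Big|\frac{\bar F(t\bw+y\be_j)}{\bar F(t\bw)}-e^{-\lambda y}\Big|\le\frac1k\qquad\text{for all }t\ge T,\ j\in A .
$$
This set is relatively closed, since $\bar F$ is positive and uniformly continuous.

We use the strong density theorem \citep{jessen1935}: at almost every point $\bw$ of a measurable set $F$, the proportion of an axis-parallel box containing $\bw$ which lies in $F$ tends to one as the diameter of the box tends to zero. For closed $F$ the same is then true of lower dimensional boxes, since a compact subset of such a box which misses $F$ has a thickening which misses $F$. We add to $N$ the points of each $F_{k,T}$ at which strong density fails.

Let $\bw\notin N$ satisfy the hypotheses of the theorem. By (i), we may rescale the $a_j$ so that the marginal limits are standard exponential. For each $k$ there is then $T(k)$ with $\bw\in F_{k,T(k)}$. Call a sequence $\bw_n\to\bw$ \emph{good} if, for each $k$, it eventually lies in $F_{k,T(k)}$.

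Regard $\R^A$ as a coordinate subspace of $\R^d$. Put $\delta_j(t)=a_j(t)/t$, and multiply vectors componentwise. For a sequence $t_n\to\infty$, define
$$
\Phi_n(\bx)=\Lambda\big(t_n\{\bw+\bdelta(t_n)\bx\}\big)-\Lambda(t_n\bw),\qquad\bx\in\R^A .
$$
Call $\bx_n$ good if $\bw+\bdelta(t_n)\bx_n$ is good. By strong density and a diagonal argument, every $\bx\in\R^A$ is the limit of a good sequence. If $\bx$ lies on a coordinate axis, the sequence can be chosen on that axis. For a good sequence there are rates $\lambda_{nj}$ such that
\begin{equation}
\label{eq:good}
\sup_{y\ge0}\big|\exp\{\Phi_n(\bx_n)-\Phi_n(\bx_n+y\be_j)\}-e^{-\lambda_{nj}y}\big|\to0,\qquad j\in A .
\end{equation}
The union bound then gives, for $\by\ge\bzero$,
\begin{equation}
\label{eq:union}
1\ge\exp\{\Phi_n(\bx_n)-\Phi_n(\bx_n+\by)\}\ge1-\sum_{j\in A}\lambda_{nj}y_j-o(1).
\end{equation}

\begin{lemma}
\label{lem:affine}
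Suppose that $\bx_n\to\bx^*\le\bzero$ is good, and that $\Phi_n(\bx_n)\to-K>-\infty$. Then, along a subsequence of $(t_n)$, the variables \eqref{eq:margin}, $j\in A$, converge jointly to a law with survival function $e^{-\Phi}$ on $[0,\infty)^A$. Here $\Phi$ is a polynomial which is affine in each variable and non-decreasing on $\{\bx\ge\bx^*\}$. Moreover $K\le\sum_j|x_j^*|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
The functions $\Phi_n$ are non-decreasing, so they are eventually bounded below on compact subsets of $O=\{\bx>\bx^*\}$. By \eqref{eq:union} at the origin, they are bounded above at $c\bone$ for a small $c>0$.

Suppose that they are bounded above at some $\bx\in O$, and take a good sequence converging to a point $\bx'\in O$ with $\bx'<\bx$. By \eqref{eq:good} its rates are bounded. By \eqref{eq:good} again, $\Phi_n$ is bounded above at all points strictly below $\bx'+y\be_j$, for any $y>0$. Doing this for each coordinate in turn shows that $\Phi_n$ is bounded above on every compact set.

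The rates of good sequences with limits in $O$ are consequently bounded, locally uniformly in the limit. Applying \eqref{eq:union} just below a given point, and using monotonicity, shows that $\Phi_n$ is asymptotically equicontinuous on $O$. A subsequence therefore converges locally uniformly on $O$ to a non-decreasing function $\Phi$. By \eqref{eq:good}, $\Phi$ is affine in each variable separately, and hence is a polynomial. The rates of the sequence $\bx_n$ are bounded as well, so \eqref{eq:union} with small $\by>\bzero$ gives $\Phi(\bx^*)=-K$.

The vector of the variables \eqref{eq:margin} has survival function $e^{-\Phi_n}$ on $[0,\infty)^A$, and its margins converge to the standard exponential law. It thus converges to a law with survival function $e^{-\Phi}$, and $\Phi(\bzero)=0$, $\partial_j\Phi(\bzero)=1$.

Finally, $\partial_j\Phi$ is non-negative on $\{\bx\ge\bx^*\}$ and affine in each variable, so it is non-decreasing there. Hence $\partial_j\Phi\le1$ between $\bx^*$ and $\bzero$, which gives $K\le\sum_j|x_j^*|$.
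\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}(ii)]
Call $t_n\to\infty$ a \emph{record sequence} for $i\in A$ if, for some $t_0$ and all large $n$, we have $\delta_i(t)\ge\delta_i(t_n)$ for $t_0\le t\le t_n$. Suppose that the variables \eqref{eq:margin} converge jointly along such a sequence.

Fix $R>0$, and choose a good sequence $\bw_n=\bw-R_n\delta_i(t_n)\be_i$ with $R_n\to R$. The continuous functions
$$
K_n(t)=\Lambda(t\bw)-\Lambda(t\bw_n)\ge0
$$
tend to zero uniformly on bounded intervals. Suppose that $K_n(t_n)>R+1$ infinitely often. Then $K_n(t_n')=R+1$ for some $t_n'\le t_n$, and $t_n'\to\infty$. Apply Lemma~\ref{lem:affine} at the times $t_n'$, along a convergent subsequence of
$$
\bx_n=-R_n\{\delta_i(t_n)/\delta_i(t_n')\}\,\be_i .
$$
It gives $R+1\le R$, which is absurd.

So $K_n(t_n)$ is bounded, and Lemma~\ref{lem:affine} applies along a subsequence of $(t_n)$ with $\bx^*=-R\be_i$. The polynomial $\Phi$ is determined by the limit law, so it does not depend on $R$. Thus $\partial_j\Phi\ge0$ for all real $x_i$ when the other coordinates are non-negative. Since $\partial_j\Phi$ is affine in $x_i$, this forces $\partial_i\partial_j\Phi\equiv0$ for every $j$.

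If all the $\delta_i$ are eventually non-increasing, then every sequence $t_n\to\infty$ is a record sequence for every $i$. Every weak limit point then has $\Phi(\bx)=\sum_jx_j$, and tightness gives convergence. If instead joint convergence is assumed, replace the $a_j$ by asymptotically equivalent multiples of the canonical scales. Each $\delta_i$ is then continuous and tends to zero, so it has a record sequence. The unique limit again has $\Phi(\bx)=\sum_jx_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strata}]
Put $\Phi_{\bw,t}(\bx)=\Lambda(t\bw+\bx)-\Lambda(t\bw)$, and let $\bw\in\mathcal E$. Replacing $t$ by $t+c$ gives $\Phi_\bw(\bx+c\bw)=\Phi_\bw(\bx)+\Phi_\bw(c\bw)$. By monotonicity $\Phi_\bw(c\bw)=c\,\Phi_\bw(\bw)$, the function $\Phi_\bw$ is continuous, and $\Phi_{\bw,t}\to\Phi_\bw$ locally uniformly. We use the pieces of $\mathcal E$ for this convergence in $C(\R^d)$.

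The vectors $\bv$ with $\Phi_\bw(\cdot+\bv)=\Phi_\bw(\cdot)+\Phi_\bw(\bv)$ form a group. Let $L_\bw$ be the largest linear subspace in this group. Then $\bw\in L_\bw$, the function $\Phi_\bw$ is linear on $L_\bw$, and $r(\bw)=d-\dim L_\bw$.

(i) Let $r(\bw)\ge r$, and choose a subspace $L\supset L_\bw$ of dimension $d-r$. Take $E_k,T_k$ as in \eqref{eq:pieces} at the point $\bw$. We claim that, for some $k$,
\begin{equation}
\label{eq:cone}
\operatorname{dist}(\bz'-\bz,L)\le|\bz'-\bz|/2\quad\text{for all }\bz,\bz'\in E_k\text{ with }|\bz'-\bz|\le1/(kT_k).
\end{equation}
Otherwise there are violating pairs $\bz_k,\bz_k'$. Along a subsequence, $\bv_k=(\bz_k'-\bz_k)/|\bz_k'-\bz_k|$ converges to some $\bv\notin L$. For $c>0$, put $t_k=c/|\bz_k'-\bz_k|$, which eventually exceeds $T_k$. Then
$$
\Phi_{\bz_k',t_k}(\bx)=\Phi_{\bz_k,t_k}(\bx+c\bv_k)-\Phi_{\bz_k,t_k}(c\bv_k).
$$
Passing to the limit for each $c$ gives $\bv\in L_\bw$, a contradiction.

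By \eqref{eq:cone}, each subset of $E_k$ of small diameter lies in a Lipschitz graph over $L$. So every $\bw$ of rank at least $r$ belongs to a piece which is covered by countably many Lipschitz graphs of dimension $d-r$, and there are only countably many pieces. For $r=d-1$ the set in question is a union of rays with $\sigma$-finite length, so the rays are countable.

(ii) We may assume that $\mathcal E$ is non-empty. Summing increments along the ray shows that $\Lambda(t\bw)/t\to\Phi_\bw(\bw)$ on $\mathcal E$. The function $\kappa$ is monotone and homogeneous of order one. It is therefore finite and locally Lipschitz on $(0,\infty)^d$, and so is differentiable almost everywhere.

Put $\lambda_j(\bw)=\Phi_\bw(\be_j)$ on the Borel set $\mathcal E$, and $\lambda_j=0$ elsewhere. For $\epsilon>1/t$, monotonicity gives
$$
\frac{\Lambda(t\bw+t\epsilon\be_j)-\Lambda(t\bw)}{t}\ge\int_0^{\epsilon-1/t}\Phi_{\bw+z\be_j,t}(\be_j)\,\mathrm dz .
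$$
For $\bw\in\mathcal E$, Fatou's lemma yields
$$
\kappa(\bw+\epsilon\be_j)-\kappa(\bw)\ge\int_0^\epsilon\lambda_j(\bw+z\be_j)\,\mathrm dz .
$$
Hence $\partial_j\kappa\ge\lambda_j$ almost everywhere on $\mathcal E$. By (i), $\Phi_\bw$ is linear for almost every $\bw\in\mathcal E$. Euler's identity then gives $\sum_jw_j\partial_j\kappa=\kappa=\sum_jw_j\lambda_j$, so all these inequalities are equalities.
\end{proof}

For the last two lemmas, let $\nu$ be the law of a pair $(\bZ,V)$ on $J=\R^A\times(0,\infty)$, where $V$ is standard exponential and no $(Z_j,V)$ is concentrated on a line. For $j\in A$, let $\mathcal A_j$ be the group of maps
\begin{equation}
\label{eq:maps}
g(\by,v)=\big((D_iy_i+h_i)_{i\in A},\ D_0(v+sy_j)+h_0\big),\qquad D_0,D_i>0 .
\end{equation}
Write $g\nu'$ for an image measure, and $\|\cdot\|$ for a norm on the affine maps. For probability measures $\nu',\nu''$ on $J$, say that $g$ \emph{matches} $\nu'$ to $\nu''$ with \emph{defect} $\omega$ if $g\nu'=\nu''$ on $J\cap gJ$ and $\nu''(J\cap gJ)=1-\omega$.

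\begin{lemma}
\label{lem:types}
There is $\omega_*>0$ with the following property. Suppose that $\nu_n',\nu_n''\Rightarrow\nu$, and that $g_n\in\mathcal A_j$ matches $\nu_n'$ to $\nu_n''$ with defect $\omega_n\le\omega_*$. Then $(g_n)$ is relatively compact in $\mathcal A_j$. If $g_n\to g$, then $\omega_n$ converges, and $g$ matches $\nu$ to itself with defect $\lim\omega_n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
The maps act separately on the block $(y_j,v)$ and on each remaining $y_i$. On no block is the marginal of $\nu$ carried by a proper affine subspace. By compactness, there is $p<1$ which bounds the marginal mass of every such subspace. Put $\omega_*=(1-p)/2$.

Restrict to one block, and suppose that $\|g_n\|\to\infty$ and $g_n/\|g_n\|\to f\ne0$ along a subsequence. The measures $g_n\nu_n'$ are within total variation distance $\omega_*$ of a tight sequence. Dividing by $\|g_n\|$ and passing to the limit gives $\nu\{f=0\}\ge1-\omega_*>p$. This is impossible, as $\{f=0\}$ is empty or a proper affine subspace. So $g_n$ is bounded, and by symmetry so is $g_n^{-1}$.

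If $g_n\to g$, then $g\nu=\nu$ on the open set $J\cap gJ$, by testing against compactly supported functions. Any weak limit point of the restrictions of $\nu_n''$ to $J\cap g_nJ$ is dominated by both $\nu$ and $g\nu$. It is therefore carried by $J\cap gJ$, where it equals $\nu$. Hence $1-\omega_n\to\nu(J\cap gJ)$.
\end{proof}

Consider vector fields of the form
\begin{equation}
\label{eq:field}
\sL=\sum_{i\in A}(\mu_iy_i+\beta_i)\partial_i+(\lambda v+c+\bs^\top\by)\partial_v ,
\end{equation}
and call $\bs$ the \emph{tilt}. Say that $\sL$ has \emph{weight} $q$ if $\int\sL\varphi\,\mathrm d\nu=q\int\varphi\,\mathrm d\nu$ for all $\varphi\in C_c^\infty(J)$. The commutator of two fields which have weights has weight zero. The flow of a field of weight zero preserves the $\nu$-measure of a set for as long as it keeps that set in $J$. This follows by differentiating along the flow for test functions, and then using inner regularity.

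\begin{lemma}
\label{lem:stein}
(a) A field \eqref{eq:field} with weight zero and tilt zero vanishes.

(b) Suppose that a field $\sM=\sum_i(\alpha_iy_i+k_i)\partial_i+\partial_v$ has weight one. Suppose also that for each $j\in A$ there is a field
$$
\sL_j=\sum_{i\in A}(\mu_{ji}y_i+\beta_{ji})\partial_i+(\lambda_jv+c_j+y_j)\partial_v
$$
of weight zero with $\mu_{jj}=\lambda_j$. Then $\bZ$ is Gaussian and independent of $V$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
(a) For small times the flow preserves the mass of each slab $\{v_1\le v\le v_2\}$ with $v_1>0$. Hence $(\lambda v+c)e^{-v}$ is constant, so $\lambda=c=0$. The flow then preserves $J$, and therefore the law of each $Z_i$. A non-degenerate law is preserved by no increasing affine map except the identity, so $\mu_i=\beta_i=0$.

(b) The commutator
$$
[\sM,\sL_j]=\sum_i(\mu_{ji}k_i-\alpha_i\beta_{ji})\partial_i+(\lambda_j+k_j+\alpha_jy_j)\partial_v
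$$
has weight zero and tilt $\alpha_j\be_j$. By (a) it equals $\alpha_j\sL_j$. Comparing coefficients, and using $\mu_{jj}=\lambda_j$, gives
\begin{equation}
\label{eq:relations}
\alpha_j\lambda_j=0,\qquad\lambda_jk_j=2\alpha_j\beta_{jj},\qquad\lambda_j+k_j=\alpha_jc_j .
\end{equation}

Suppose that $\alpha_j\ne0$. Then $\lambda_j=\mu_{jj}=\beta_{jj}=0$, so the flow of $\sL_j$ fixes $y_j$ and moves $v$ with velocity $y_j+c_j$. Run forwards or backwards, it carries each of the sets $J\cap\{\pm(y_j+c_j)>\epsilon\}$ to arbitrarily large values of $v$ without leaving $J$. These sets thus have measure zero for all $\epsilon>0$, and $Z_j$ is constant, which is excluded.

Hence $\alpha_j=0$, and \eqref{eq:relations} gives $k_j=\lambda_j=\mu_{jj}=0$, for every $j$. So $\sM=\partial_v$. That this field has weight one means that $e^v\nu$ has zero distributional derivative in $v$ on $J$. Therefore $\bZ$ and $V$ are independent.

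Translate $\bZ$ so that all $c_j=0$, which changes only the $\beta_{ji}$. Apply $\sL_j$ to $f(\by)\chi(v)$, and use $\E\chi'(V)=\E\chi(V)$ for $\chi\in C_c^\infty(0,\infty)$. This gives an identity of the type introduced by \citet{stein1972}:
\begin{equation}
\label{eq:stein}
\E\{Z_jf(\bZ)\}=-\sum_i\E\{(\mu_{ji}Z_i+\beta_{ji})\partial_if(\bZ)\},\qquad f\in C_c^\infty(\R^A).
\end{equation}
By dilating a cut-off function and using dominated convergence, \eqref{eq:stein} extends to compactly supported smooth functions of $y_j$ alone. For these it reads $\E\{Z_jf(Z_j)\}=-\beta_{jj}\E f'(Z_j)$. So $Z_j$ is centred Gaussian, with positive variance. In particular $\bZ$ has all moments, and \eqref{eq:stein} extends to polynomials and to trigonometric functions.

Let $\Sigma$ be the covariance matrix of $\bZ$, and let $i\ne j$. Compute $\E(Z_i^2Z_j)$ from \eqref{eq:stein} with index $j$ and $f=y_i^2$, and again with index $i$ and $f=y_iy_j$. Together with the symmetric calculation, this gives
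$$
2\mu_{ji}\Sigma_{ii}=\mu_{ij}\Sigma_{ij},\qquad2\mu_{ij}\Sigma_{jj}=\mu_{ji}\Sigma_{ij}.
$$
Since $4\Sigma_{ii}\Sigma_{jj}>\Sigma_{ij}^2$, we obtain $\mu_{ji}=\mu_{ij}=0$. Linear functions $f$ now give $\beta_{ji}=-\Sigma_{ji}$. By \eqref{eq:stein}, the characteristic function $\phi$ of $\bZ$ satisfies $\nabla\phi(\bu)=-\Sigma\bu\,\phi(\bu)$. Hence $\bZ\sim N(\bzero,\Sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
The variable $\bw^\top\bY$ has a continuous law, so its exceedance probability can be reduced by any given factor by raising the threshold. By Lemma~\ref{lem:gpd}, $V$ has a GPD. A negative shape requires a finite upper endpoint, and a positive shape requires $a(t)/t$ to have a positive limit \citep[Section~1.2]{dehaan2006}. Thus $V$ is exponential. We use the canonical normalisations, multiplying $a$ by a constant depending only on $\theta$ so that $V$ is standard. Let $\nu$ be the law of $(\bZ,V)$. It remains to construct the fields of Lemma~\ref{lem:stein}(b).

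\emph{Step 1: raising the threshold.} Compare \eqref{eq:cev} at $t$ and at $t+ua(t)$, for small $u>0$. Each $Z_i$ is non-degenerate given $V>u$. By convergence of types in each coordinate, $\nu$ conditioned on $\{v>u\}$ equals $f_u\nu$, where $f_u$ is increasing and affine in each coordinate and sends $v$ to $v+u$. Convergence of types also gives $f_u\to I$ as $u\downarrow0$.

For $\varphi\in C_c^\infty(J)$ and small $u$ we have $\int\varphi\circ f_u\,\mathrm d\nu=e^u\int\varphi\,\mathrm d\nu$. Take a subsequential limit of $(f_u-I)/\|f_u-I\|$, regarded as a vector field. It is non-zero and has tilt zero. Its weight and its coefficient of $\partial_v$ both equal $\lim u/\|f_u-I\|$. By Lemma~\ref{lem:stein}(a) this number is not zero, and dividing by it gives $\sM$.

\emph{Step 2: changing one weight.} Fix $j\in A$, and a line $\bw(z)$, not through the origin, on which only $w_j=z$ varies. Let $E$ be the set of $z$ for which the hypotheses hold. We apply Lemma~\ref{lem:sweep} with a time parameter $\ell\ge1$ which fixes the exceedance probability.

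Let $H_{z,\ell}=\{\bw(z)^\top\bY>t\}$, with $t$ chosen so that $\Pp(H_{z,\ell})=e^{-\ell}$. By (A2), the indicator of this event is continuous in $(z,\ell)$ as an element of $L_1$. Let $\nu_{z,\ell}$ be the law on the left of \eqref{eq:cev} at this threshold, and put
$$
\delta_\ell(z)=a/b_j,\qquad\omega_\ell(z,z')=e^\ell\,\Pp(H_{z,\ell}\setminus H_{z',\ell}).
$$
These functions are continuous, and $\delta_\ell(z)\to0$ by \eqref{eq:scales}.

We have $\bw(z')^\top\bY=\bw(z)^\top\bY+(z'-z)Y_j$. The normalised coordinates for $z'$ are therefore obtained from those for $z$ by a map $g$ of the form \eqref{eq:maps}. With primes marking the scales for $z'$, it has $D_i=b_i/b_i'$ and $D_0=a/a'$, and
\begin{equation}
\label{eq:dictionary}
s=\frac{z'-z}{\delta_\ell(z)},\qquad\frac{D_j}{D_0}=\frac{\delta_\ell(z')}{\delta_\ell(z)}=\rho .
\end{equation}
Since the two events have equal probability, $g$ matches $\nu_{z,\ell}$ to $\nu_{z',\ell}$ with defect $\omega_\ell(z,z')$.

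Take $z_0$ outside the null set of Lemma~\ref{lem:sweep}, put $\nu=\nu_{z_0}$, and take $\omega_*$ from Lemma~\ref{lem:types}. That lemma shows that $s_n$ and $\log\rho_n$ are bounded along linked sequences.

\emph{Step 3: the field $\sL_j$.} Let $\mathcal G$ be the set of $g\in\mathcal A_j$ which match $\nu$ to itself with defect at most $\omega_*$. By Lemma~\ref{lem:types}, $\mathcal G$ is compact and the defect is continuous on it.

An element $g\in\mathcal G$ with defect zero is the identity. Indeed, it preserves $\nu$, so all its integer powers lie in $\mathcal G$ and are bounded. In the coordinates $(1,\by,v)$ it is a triangular matrix with positive diagonal, and the only such matrix with bounded integer powers is $I$.

An element with $s=0$ is also the identity. Indeed, equality of the $v$-marginals for large $v$ gives $D_0=1$ and $h_0=0$, so the defect is zero. By compactness, $g\to I$ in $\mathcal G$ whenever either $s$ or the defect tends to zero.

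By Lemmas~\ref{lem:sweep}(a) and~\ref{lem:types}, every defect in $(0,\omega_*]$ occurs in $\mathcal G$. So $I$ is not an isolated point of $\mathcal G$. Let $g_n\to I$ be any sequence in $\mathcal G\setminus\{I\}$. For $\varphi\in C_c^\infty(J)$ and large $n$, we have $\int\varphi\circ g_n\,\mathrm d\nu=\int\varphi\,\mathrm d\nu$. Every limit point of $(g_n-I)/\|g_n-I\|$ is therefore a non-zero field \eqref{eq:field} of weight zero, whose tilt is a multiple of $\be_j$. By Lemma~\ref{lem:stein}(a), all such fields are multiples of a single field $\sL_j$ with tilt $\be_j$. Consequently
$$
g=I+s\,\sL_j+o(s)\qquad\text{as }s\to0\text{ in }\mathcal G .
$$

\emph{Step 4: conclusion.} By \eqref{eq:dictionary} and Step 3, the limit points of linked sequences satisfy $\omega=o(1)$ and
$$
\rho=1+(\mu_{jj}-\lambda_j)s+o(s)
$$
as $s\to0$. Lemma~\ref{lem:sweep}(b) gives $\mu_{jj}=\lambda_j$.

The laws which admit such a field $\sL_j$ form a countable union of closed sets, as is seen by bounding the coefficients. Fubini's theorem therefore applies. For almost every $\bw$ satisfying the hypotheses, the fields $\sL_j$ exist for all $j\in A$, and Lemma~\ref{lem:stein}(b) completes the proof.
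\end{proof}

\begin{thebibliography}{99}

\bibitem[Alberti(1994)]{alberti1994}
Alberti, G. (1994), ``On the structure of singular sets of convex functions,'' \textit{Calc. Var. Partial Differential Equations}, 2, 17--27.

\bibitem[Balkema and de~Haan(1974)]{balkema1974}
Balkema, A.~A. and de~Haan, L. (1974), ``Residual life time at great age,'' \textit{Ann. Probab.}, 2, 792--804.

\bibitem[Balkema and Embrechts(2007)]{balkema2007}
Balkema, G. and Embrechts, P. (2007), \textit{High Risk Scenarios and Extremes: A Geometric Approach}, Z\"urich: European Mathematical Society.

\bibitem[Balkema et~al.(1999)]{balkema1999}
Balkema, A.~A., Kl\"uppelberg, C., and Resnick, S.~I. (1999), ``Limit laws for exponential families,'' \textit{Bernoulli}, 5, 951--968.

\bibitem[Balkema and Qi(1998)]{balkema1998}
Balkema, A.~A. and Qi, Y.-C. (1998), ``Strictly stable laws for multivariate residual lifetimes,'' \textit{Comm. Statist. Stochastic Models}, 14.

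\bibitem[B\'eranger et~al.(2016)]{beranger2016}
B\'eranger, B., Duong, T., Perkins-Kirkpatrick, S.~E., and Sisson, S.~A. (2016), ``Exploratory data analysis for moderate extreme values using non-parametric kernel methods,'' \textit{arXiv:1602.08807}.

\bibitem[Charpentier and Juri(2006)]{charpentier2006}
Charpentier, A. and Juri, A. (2006), ``Limiting dependence structures for tail events, with applications to credit derivatives,'' \textit{J. Appl. Probab.}, 43, 563--586.

\bibitem[Coles(2001)]{coles2001}
Coles, S. (2001), \textit{An Introduction to Statistical Modeling of Extreme Values}, London: Springer.

\bibitem[de~Haan and Ferreira(2006)]{dehaan2006}
de~Haan, L. and Ferreira, A. (2006), \textit{Extreme Value Theory: An Introduction}, New York: Springer.

\bibitem[Falconer(2002)]{falconer2002}
Falconer, K.~J. (2002), ``Tangent fields and the local structure of random fields,'' \textit{J. Theoret. Probab.}, 15, 731--750.

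\bibitem[Foug\`eres and Soulier(2010)]{fougeres2010}
Foug\`eres, A.-L. and Soulier, P. (2010), ``Limit conditional distributions for bivariate vectors with polar representation,'' \textit{Stoch. Models}, 26, 54--77.

\bibitem[Heffernan and Resnick(2007)]{heffernan2007}
Heffernan, J.~E. and Resnick, S.~I. (2007), ``Limit laws for random vectors with an extreme component,'' \textit{Ann. Appl. Probab.}, 17, 537--571.

\bibitem[Heffernan and Tawn(2004)]{heffernan2004}
Heffernan, J.~E. and Tawn, J.~A. (2004), ``A conditional approach for multivariate extreme values,'' \textit{J. Roy. Statist. Soc. Ser. B}, 66, 497--546.

\bibitem[Jessen et~al.(1935)]{jessen1935}
Jessen, B., Marcinkiewicz, J., and Zygmund, A. (1935), ``Note on the differentiability of multiple integrals,'' \textit{Fund. Math.}, 25, 217--234.

\bibitem[Ledford and Tawn(1997)]{ledford1997}
Ledford, A.~W. and Tawn, J.~A. (1997), ``Modelling dependence within joint tail regions,'' \textit{J. Roy. Statist. Soc. Ser. B}, 59, 475--499.

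\bibitem[Mattila(2005)]{mattila2005}
Mattila, P. (2005), ``Measures with unique tangent measures in metric groups,'' \textit{Math. Scand.}, 97, 298--308.

\bibitem[Oakes(2005)]{oakes2005}
Oakes, D. (2005), ``On the preservation of copula structure under truncation,'' \textit{Canad. J. Statist.}, 33, 465--468.

\bibitem[Pickands(1975)]{pickands1975}
Pickands III, J. (1975), ``Statistical inference using extreme order statistics,'' \textit{Ann. Statist.}, 3, 119--131.

\bibitem[Preiss(1987)]{preiss1987}
Preiss, D. (1987), ``Geometry of measures in $\R^n$: distribution, rectifiability, and densities,'' \textit{Ann. of Math.}, 125, 537--643.

\bibitem[Ramos and Ledford(2009)]{ramos2009}
Ramos, A. and Ledford, A. (2009), ``A new class of models for bivariate joint tails,'' \textit{J. Roy. Statist. Soc. Ser. B}, 71, 219--241.

\bibitem[Rootz\'en and Tajvidi(2006)]{rootzen2006}
Rootz\'en, H. and Tajvidi, N. (2006), ``Multivariate generalized Pareto distributions,'' \textit{Bernoulli}, 12, 917--930.

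\bibitem[Stein(1972)]{stein1972}
Stein, C. (1972), ``A bound for the error in the normal approximation to the distribution of a sum of dependent random variables,'' in \textit{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2, pp. 583--602.

\bibitem[Wadsworth and Tawn(2013)]{wadsworth2013}
Wadsworth, J.~L. and Tawn, J.~A. (2013), ``A new representation for multivariate tail probabilities,'' \textit{Bernoulli}, 19, 2689--2714.

\end{thebibliography}

\end{document}
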